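\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,dsfont,hyperref}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{coro}[theo]{Corollary}
\newtheorem{lemme}[theo]{Lemma}
\newtheorem{assumption}[theo]{Assumption}
\newcommand{\w}{\widehat}
\newcommand{\one}{\mathds{1}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\gap}{\operatorname{gap}}
\renewcommand{\Re}{\operatorname{Re}}

\title{Fast rates without a margin assumption\\
for multiclass classification of S.D.E. paths}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the classification of scalar diffusion paths whose drift depends on the
label. For $\beta$-H\"older drifts and $N$ training paths, the known rate without a
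margin assumption is $N^{-\beta/(2\beta+1)}$. We show that, for bounded drifts, this
rate is optimal only when two classes have the same probability. For every other law
of the label, the minimax rate is $N^{-3\beta/(4\beta+2)}$ up to a logarithmic factor,
with no margin or separation assumption. We determine the transition between the two
regimes. The rate is attained adaptively, from discrete observations and with an
unknown diffusion coefficient. The main step is an anti-concentration inequality: the
stochastic integral $\int_0^1f(X_s)dW_s$ falls within $\eps$ of a level $\theta\ne0$
with probability at most $C\sqrt{\eps/|\theta|}$, where $C$ does not depend on the
function $f$.
\end{abstract}

{\bf Keywords.} Multiclass classification, Diffusion process, Margin condition,
Minimax rate, Anti-concentration.

\section{Introduction}

Assigning a label to an observed curve is a basic task of functional data
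analysis~\cite{RS}. When the curves are produced by random dynamics, it is natural to
describe each class by a stochastic differential equation (s.d.e.). We work in the model
of Denis and Ella-Mintsa~\cite{DE}. The label $Y$ takes $K\ge2$ values, and the path solves
\begin{equation}\label{eq:model}
dX_t=b^*_Y(X_t)\,dt+\sigma^*(X_t)\,dW_t,\qquad t\in[0,1],\quad X_0=0,
\end{equation}
where $W$ is a Brownian motion independent of $Y$. The drifts, the diffusion coefficient
and the law of $Y$ are unknown.

From $N$ labeled paths, a $\beta$-H\"older drift can be estimated at the rate
\[
\eps_N=N^{-\beta/(2\beta+1)}.
\]
A classifier can converge faster than this if the two largest conditional probabilities
of the label are rarely close. This property is the margin condition~\cite{MT,AT}. In
Model~\eqref{eq:model} it concerns the law of a stochastic integral with an unknown
integrand, so it is hard to check. We ask how much margin the model provides by itself,
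and which rate follows from it.

\subsection{Related works}

Classification of diffusion paths was first studied in~\cite{Cadre}, and the multiclass
problem in~\cite{DDM,DDET}. Denis and Ella-Mintsa~\cite{DE} minimize an empirical $L_2$
risk and obtain the rate $\eps_N$, up to logarithms, when the drifts and $\sigma^{*2}$
are $\beta$-H\"older. Ella-Mintsa~\cite{EM1} gives a lower bound of order $\eps_N$ over a
class that includes equal class probabilities. Multivariate paths are treated
in~\cite{ZFL}.

Faster rates have so far required extra conditions. For $K=2$, bounded drifts and
$\sigma^*=1$, the rate $\eps_N^{4/3}$ is derived in~\cite{DE} under the assumption that
$\int_0^1(b_1^*-b_2^*)(X_s)dW_s$ has a bounded density. That assumption is our starting
point. The rate $\eps_N^2$ is stated in~\cite{EM2} for compactly supported drifts that
differ at the initial point. It is proved under separation conditions for the Gaussian
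white noise model in~\cite{GGM}, and for Ornstein--Uhlenbeck paths by Meng and
Rei\ss~\cite{MR}. All these rates are up to logarithms and rest on a margin exponent
equal to $1$. Meng and Rei\ss\ work with equal class probabilities, and they note that
this exponent can fail otherwise \cite[Remark~2.3]{MR}.

Anti-concentration with exponent $1/2$ is classical for quadratic functions of Gaussian
variables~\cite{CW}. For It\^o processes with H\"older coefficients, Fournier and
Printems~\cite{FP} obtain densities by Fourier methods on the set where the noise does
not degenerate. We know of no earlier bound that is uniform over all integrands $f(X_s)$.

\subsection{Main contribution}

Write $p_k^*=\P(Y=k)$, and measure the imbalance of the classes by
\begin{equation}\label{eq:gamma}
\gamma=\min_{k\ne l}\left|\log(p_k^*/p_l^*)\right|.
\end{equation}
For bounded drifts we prove the following results.
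\begin{enumerate}
\item[i)] Away from zero, the distribution function of $\int_0^1f(X_s)dW_s$ is
$1/2$-H\"older, uniformly in $f$ (Theorem~\ref{thm:anti}). No smoothness or
nondegeneracy of $f$ is needed.
\item[ii)] If $\gamma>0$, the margin condition holds with exponent $1/2$ for all drifts
and all $K$ (Theorem~\ref{thm:margin}). This exponent is sharp.
\item[iii)] For every law of the label, the minimax excess risk is of order
\[
\min\left(\eps_N,\ \eps_N^{3/2}/\sqrt\gamma\right),
\]
up to a factor $\log^{3/2}N$ (Theorems~\ref{thm:upper} and~\ref{thm:lower}). For fixed
$\gamma>0$ this is faster than the rate that~\cite{DE} derives from its margin assumption.
\item[iv)] One explicit classifier attains this rate without knowing $\beta$, $\gamma$ or
$\sigma^*$. The diffusion coefficient only has to be Lipschitz, whatever the value
of~$\beta$.
\end{enumerate}

\subsection{Outline of the paper}

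Section~\ref{sec:model} fixes the setting, and Section~\ref{sec:margin} contains the
anti-concentration and margin inequalities. The classifier is built in
Section~\ref{sec:proc} and the rates are stated in Section~\ref{sec:rates}.
Section~\ref{sec:disc} shows which features of the model are needed. The proofs are in
the Appendix.

\paragraph*{Notations.}
We write $[K]=\{1,\dots,K\}$, and $|J|$ for the length of an interval $J$. For
$\beta\ge1$ and $j=\lceil\beta\rceil-1$, the ball $\Sigma(\beta,L)$ consists of the
functions on $\R$ whose derivatives of orders $0,\dots,j$ are bounded by $L$ and whose
$j$-th derivative is $(\beta-j)$-H\"older with constant $L$. We use the convention
$1/0=\infty$.

\section{Model and assumptions}\label{sec:model}

\subsection{Multiclass setup for S.D.E. paths}

A path is observed with time step $\Delta=1/n$, as $\bar X=(X_{i\Delta})_{0\le i\le n}$.
The learning sample consists of $N$ independent copies $(\bar X^j,Y_j)$ of $(\bar X,Y)$.
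The risk of a classifier $g$ is $R(g)=\P(g(X)\ne Y)$. We compare it with the risk of the
Bayes classifier $g^*$, which sees the whole path and maximizes
$\pi_k^*(X)=\P(Y=k\mid X)$ over $k$. Thus
\begin{equation}\label{eq:excess}
R(g)-R(g^*)=\E\left[\pi^*_{g^*(X)}(X)-\pi^*_{g(X)}(X)\right].
\end{equation}

\subsection{Main assumptions}

We fix constants $L>0$, $p_{\min}>0$ and $0<c_0\le1\le c_1$.

\begin{assumption}\label{ass}
For each $k\in[K]$, $p_k^*\ge p_{\min}$ and $b_k^*$ is measurable with $|b_k^*|\le L$.
The function $\sigma^*$ is $L$-Lipschitz and $c_0\le\sigma^*\le c_1$.
\end{assumption}

By Girsanov's theorem, Equation~\eqref{eq:model} has a unique weak solution, and
(see~\cite{DDM})
\begin{equation}\label{eq:bayes}
\pi_k^*(X)=\frac{p_k^*e^{F_k^*}}{\sum_lp_l^*e^{F_l^*}},\qquad
F_k^*=\int_0^1\frac{b_k^*}{\sigma^{*2}}(X_s)dX_s
-\frac12\int_0^1\frac{b_k^{*2}}{\sigma^{*2}}(X_s)ds .
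\end{equation}
Let $S(x)=\int_0^xdu/\sigma^*(u)$. In class $k$, the process $S(X)$ has unit diffusion
coefficient and drift $(b_k^*/\sigma^*-\sigma^{*\prime}/2)\circ S^{-1}$, which is bounded
by $L/c_0+L/2$. We set $X^\star=\sup_{t\le1}|S(X_t)|$.

\section{The margin condition}\label{sec:margin}

\subsection{Anti-concentration of stochastic integrals}

Let $P_x$ be the law of the solution of $dX_t=b(X_t)dt+dW_t$ with $X_0=x$. Set
\begin{equation}\label{eq:M}
M_t=\int_0^tf(X_s)dW_s,\qquad T_y=\inf\{t\ge0:X_t=y\}.
\end{equation}

\begin{theo}\label{thm:anti}
Let $B\ge0$ and $0\le\vartheta<3/4$. There is a constant $C$, depending only on $B$ and
$\vartheta$, with the following property. If $b$ is measurable with $|b|\le B$ and $f$ is
measurable and locally bounded, then for all $x,y\in\R$, $t\in(0,1]$, $\theta\ne0$ and
$\eps>0$,
\[
P_x\left(|M_t-\theta|\le\eps,\ T_y\le t\right)
\le C\sqrt{\frac{\eps}{|\theta|}}\;P_x(T_y\le t)^{\vartheta}.
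\]
In particular, taking $y=x$, we have $P_x(|M_t-\theta|\le\eps)\le C\sqrt{\eps/|\theta|}$.
\end{theo}

The exponent $1/2$ is attained by $\int_0^1W_sdW_s=(W_1^2-1)/2$ at $\theta=-1/2$. The
theorem says that, up to a constant, no integrand is worse than this linear one. The
level $0$ has to be excluded, because $M_t$ has an atom there when $f$ vanishes near $x$.
The event $\{T_y\le t\}$ will serve for paths that reach regions with few training data.

The proof starts from a point around which $f$ is not small on average. There, the
characteristic function of $M_1$ decays like $|\xi|^{-1/2}$. To see this, we express its
Laplace transform in time through a complex Riccati equation. Either the real part of
the solution is large, which gives damping, or the imaginary part nearly solves a linear
equation, which gives the decay of a nondegenerate oscillatory integral. Paths that avoid
all such points rarely bring $M$ halfway to $\theta$, and we treat them by a recursion
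on $\eps/|\theta|$.

\subsection{The margin of the diffusion model}

Let $\gap(X)$ be the difference between the largest and the second largest of
$\pi_1^*(X),\dots,\pi_K^*(X)$.

\begin{theo}\label{thm:margin}
Under Assumption~\ref{ass}, for $0\le\vartheta<3/4$, $\eps>0$ and $r\ge0$,
\[
\P\left(\gap(X)\le\eps,\ X^\star\ge r\right)
\le C\min\left(1,\sqrt{\eps/\gamma}\right)e^{-\vartheta r^2/2},
\]
where $C$ depends only on $\vartheta$, $K$, $L$, $c_0$ and $p_{\min}$.
\end{theo}

For $r=0$ and $\gamma>0$, this is the margin condition with exponent $1/2$. The drifts may
be arbitrarily close to each other and may coincide on any set.

\paragraph*{Sharpness.}
Take $K=2$, $\sigma^*=1$, $b_2^*=0$, and the Bene\v{s} drift~\cite{Benes} with matching
weights:
\begin{equation}\label{eq:benes}
b_1^*(x)=\kappa\tanh(\kappa(x-x_0)),\qquad
\log(p_1^*/p_2^*)=\log\cosh(\kappa x_0)+\kappa^2/2 .
\end{equation}
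Since $b_1^{*\prime}+b_1^{*2}=\kappa^2$, It\^o's formula gives
\begin{equation}\label{eq:cosh}
p_1^*e^{F_1^*}=p_2^*\cosh(\kappa(X_1-x_0)).
\end{equation}
For $\kappa>0$, the probability that $0<\gap(X)\le\eps$ is therefore of order
$\sqrt\eps$. This remains true if $b_1^*$ is smoothly cut off outside an open interval
containing $0$ and $x_0$, because \eqref{eq:cosh} still holds for the paths that stay in
the interval. Moreover $b_1^*(0)\ne b_2^*(0)$ when $x_0\ne0$. Hence the linear margin
bound of \cite[Proposition~2.4]{EM2} does not hold for all class probabilities. The proof
of the corresponding bound in \cite[Proposition~4.3]{DE} is written for equal
probabilities.

\paragraph*{Consequence for the square loss.}
For a score function ${\bf h}=(h^1,\dots,h^K)$, let $g_{\bf h}$ select a largest
coordinate and let $R_2({\bf h})=\sum_k\E[(2\one_{\{Y=k\}}-1-h^k(X))^2]$. This risk is
minimized by ${\bf h}^*=(2\pi_k^*-1)_k$. The usual comparison argument~\cite{BJM,AT} now
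applies without any assumption on the margin.

\begin{coro}\label{coro:square}
Under Assumption~\ref{ass}, if $\gamma>0$, every score function satisfies
\[
R(g_{\bf h})-R(g^*)\le C\gamma^{-1/5}\left(R_2({\bf h})-R_2({\bf h}^*)\right)^{3/5}.
\]
\end{coro}

The $L_2$ bound of~\cite{DE} is of order $\eps_N^2$ up to logarithms. For bounded drifts
and $\gamma>0$, it thus gives the rate $\eps_N^{6/5}$ for the unmodified empirical risk
minimizer of that paper. The classifier of the next section reaches the optimal exponent
$3/2$.

\section{Classification procedure}\label{sec:proc}

The procedure uses $L,c_0,c_1$ and an integer $\bar\beta\ge\beta$.

\paragraph*{Local averages.}
The \emph{design points of class $k$} are the $X^j_{i\Delta}$ with $Y_j=k$ and $0\le i<n$.
For an interval $J$, let $O_k(J)$ be $\Delta$ times the number of these points in $J$.
When $O_k(J)>0$, we sum over the same points and define
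\[
\bar b_k(J)=\frac{1}{O_k(J)}\sum\left(X^j_{(i+1)\Delta}-X^j_{i\Delta}\right),\qquad
\bar a_k(J)=\frac{1}{O_k(J)}\sum\left(X^j_{(i+1)\Delta}-X^j_{i\Delta}\right)^2 .
\]
Let $\mathcal H$ be the set of powers of $2$ in $[1/N,1]$. The \emph{cells} are the
intervals $[ih,(i+1)h)$ with $i\in\mathbb Z$ and $h\in\mathcal H$. The cell of length $h$
that contains $x$ is denoted by $J_h(x)$.

\paragraph*{Drift functions.}
Fix $k$ and $x$. For $h\in\mathcal H$, consider the cells $J^u=J_h(x)+2uh$,
$u=0,\dots,\bar\beta-1$. Call $h$ admissible if $\min_uO_k(J^u)\ge1$. In that case, there
is a unique polynomial of degree less than $\bar\beta$ whose mean over the design points
of class $k$ in $J^u$ is $\bar b_k(J^u)$ for every $u$ (see Lemma~\ref{lem:est}). Let
$\w b_h$ be its value at $x$, and set
\[
v_h=C_0\sqrt{\log N/\min_uO_k(J^u)}.
\]
Here $C_0$ is a large enough constant depending only on $\bar\beta,L,c_1$. Following the
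idea of Goldenshluger and Lepski~\cite{GL}, we choose $\w h$ to minimize
\begin{equation}\label{eq:GL}
v_h+\max_{h'\le h}\left(|\w b_h-\w b_{h'}|-v_h-v_{h'}\right)_+,
\end{equation}
where $h$ and $h'$ are admissible. The estimator $\w b_k(x)$ is the projection of
$\w b_{\w h}$ on $[-L,L]$. It is $0$ if no bandwidth is admissible.

\paragraph*{Diffusion coefficient and classifier.}
Let $h_0$ be the smallest element of $\mathcal H$ with $h_0\ge N^{-1/2}$. Let
$\w\sigma^2(x)$ be the projection of $\bar a_1(J_{h_0}(x))$ on $[c_0^2,c_1^2]$, or $1$ if
this average is undefined. Let $\w p_k$ be the frequency of label $k$ in the sample. The
classifier $\w g$ returns a label $k$ that maximizes $\log\w p_k+\w F_k$, where
\[
\w F_k=\sum_{i=0}^{n-1}\frac{\w b_k}{\w\sigma^2}(X_{i\Delta})
\left(X_{(i+1)\Delta}-X_{i\Delta}\right)
-\frac\Delta2\sum_{i=0}^{n-1}\frac{\w b_k^2}{\w\sigma^2}(X_{i\Delta}).
\]

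\section{Rates of convergence}\label{sec:rates}

In this section, $C$, $c$ and $N_0$ depend only on $K,L,c_0,c_1,p_{\min},\beta$ and
$\bar\beta$. In particular, $\gamma$ may vary with $N$.

\subsection{Upper bound}

\begin{theo}\label{thm:upper}
Suppose that Assumption~\ref{ass} holds and that $b_k^*\in\Sigma(\beta,L)$ for all $k$,
with $1\le\beta\le\bar\beta$. For $n\ge N\ge3$,
\[
\E\left[R(\w g)-R(g^*)\right]\le
C\log^{3/2}(N)\,\min\left(N^{-\frac{\beta}{2\beta+1}},\
\gamma^{-1/2}N^{-\frac{3\beta}{4\beta+2}}\right).
\]
\end{theo}

For fixed $\gamma>0$, the exponent $3\beta/(4\beta+2)$ equals $1/2$ for Lipschitz drifts,
where the previous exponent was $1/3$. The rate is faster than $N^{-1/2}$ for every
$\beta>1$. The drifts need not have compact support.

\subsection{Lower bound}

\begin{theo}\label{thm:lower}
Let $\beta\ge1$ and $\sigma^*=1$, and fix any class probabilities $p_k^*\ge p_{\min}$.
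For $N\ge N_0$,
\[
\inf_{\widetilde g}\ \sup_{b_1^*,\dots,b_K^*\in\Sigma(\beta,L)}
\E\left[R(\widetilde g)-R(g^*)\right]\ge
c\,\min\left(N^{-\frac{\beta}{2\beta+1}},\ \gamma^{-1/2}N^{-\frac{3\beta}{4\beta+2}}\right).
\]
The infimum is over all procedures, including those that know $\sigma^*$ and the class
probabilities and observe all paths continuously.
\end{theo}

The two theorems determine the minimax exponent for each law of the label. The rate
$\eps_N$ is optimal when two class probabilities are within $O(\eps_N)$ of each other.
For fixed distinct probabilities, classification is faster than drift estimation by a
power of $N$. When $K=2$ and $\gamma>0$ is fixed, the two drifts used in the lower bound
stay a fixed distance apart near the initial point. A separation condition of this kind
therefore does not improve the exponent.

\section{Discussion}\label{sec:disc}

Unequal class probabilities force a margin in Model~\eqref{eq:model}. This depends on
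three features of the model. In each example below, $K=2$, $\sigma^*=1$, $\gamma>0$, and
It\^o's formula gives $\pi_1^*/\pi_2^*=h(X_1)$.

\emph{Bounded drifts.} Let $a>0$ and $h(x)=1+\int_{-\infty}^xe^{-ay^2}dy$. Take
$b_2^*(x)=ax$, $b_1^*=b_2^*+h'/h$ and $p_1^*/p_2^*=h(0)$. In class $2$, $X_1$ is centered
Gaussian with variance $(e^{2a}-1)/(2a)$. Hence
$\P(0<\gap(X)\le\eps)=\eps^{1/(e^{2a}-1)+o(1)}$, and the exponent is below $1/2$ when
$e^{2a}>3$.

\emph{Time homogeneity.} Let $h-1$ be a nonzero, nonnegative, smooth function with compact
support. Take $b_2^*=0$, $b_1^*(t,x)=\partial_x\log\E[h(x+W_{1-t})]$ and
$p_1^*/p_2^*=\E[h(W_1)]$. The drifts are bounded, but no positive margin exponent holds,
because $h-1$ vanishes to infinite order at the edge of its support.

\emph{Dimension one.} In the plane, let $h(z)=1+\frac12\Re[((1-z)/3)^j]$ for an integer
$j\ge1$. Take $b_2^*=0$, $p_1^*/p_2^*=h(0)$, and a bounded drift $b_1^*$ equal to
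$\nabla\log h$ on $\{|z|<2\}$. The identity holds for the paths that stay in this disc,
so the margin exponent is at most $2/j$.

We have not removed the logarithmic gap between Theorems~\ref{thm:upper}
and~\ref{thm:lower}. We also leave open whether the empirical risk minimizer of~\cite{DE}
attains the exponent $3/2$, and what the exact exponent is for drifts of linear growth.

\newpage
\begin{center}\Large\bf Appendix\end{center}
\appendix

The positive constants $C$ and $c$ may change from line to line. In
Sections~\ref{app:tech} and~\ref{app:anti} we use the setting of~\eqref{eq:M}, and the
constants depend only on $B$ unless stated otherwise.

\section{Technical results}\label{app:tech}

\begin{prop}[\cite{QZ}]\label{prop:QZ}
Let $u=|x-y|/\sqrt t$. The transition density $\mathsf p_t(x,y)$ lies between the two
quantities $(2\pi t)^{-1/2}\int_u^\infty v\,e^{-(v\pm B\sqrt t)^2/2}dv$. In particular,
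for $t\le1$,
\[
c\,t^{-1/2}e^{-u^2/2-Cu}\le\mathsf p_t(x,y)\le C\,t^{-1/2}e^{-u^2/2+Cu}.
\]
\end{prop}

By the semigroup property, $\mathsf p_t\le C(1+t^{-1/2})$ for all $t>0$. Since
$|X_t-x-W_t|\le B$ on $[0,1]$, we also have, with $d=|x-y|$,
\begin{equation}\label{eq:hit}
c\,e^{-d^2/2-Cd}\le P_x(T_y\le1)\le C\,e^{-d^2/2+Cd}.
\end{equation}

We use three standard inequalities. The first is Esseen's
\cite[Chapter~1]{Petrov}: a finite positive measure $\nu$ on $\R$ with Fourier transform
$\w\nu$ satisfies
\begin{equation}\label{eq:esseen}
\nu(J)\le C\eps\int_{|\xi|\le1/\eps}|\w\nu(\xi)|\,d\xi\qquad\text{if }|J|=2\eps .
\end{equation}
The second holds for a continuous local martingale $Z$ started at $0$:
\begin{equation}\label{eq:expo}
\P(|Z_1|\ge u,\ \langle Z\rangle_1\le v)\le2e^{-u^2/(2v)}.
\end{equation}
The third holds for independent copies $Z_j$ of a nonnegative variable $Z$~\cite{Maurer}:
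\begin{equation}\label{eq:maurer}
\P\Big(\sum_{j\le N}Z_j\le\tfrac12N\E Z\Big)\le
\exp\left(-\frac{N(\E Z)^2}{8\E Z^2}\right).
\end{equation}

\begin{lemme}\label{lem:time}
For $0\le u<1$, $\sup_aE_0\left[(1-T_a)^{-u}\one_{\{T_a<1\}}\right]\le C(B,u)$.
\end{lemme}

\begin{proof}
The case $a=0$ is trivial. If $b=0$ and $a\ne0$, the density of $T_a$ at $t$ is at most
$1/t$, which gives the claim. For general $b$, the Girsanov density has moments of every
order, bounded in terms of $B$. We conclude by H\"older's inequality and the Brownian case
with an exponent in $(u,1)$.
\end{proof}

Let $\delta>0$. We call $a\in\R$ a \emph{$\delta$-good point} of $f$ if
\[
\int_Jf^2\ge\delta^2|J|\quad\text{for every compact interval $J\ni a$ with }|J|\le1 .
\]
The set $\mathcal G_\delta$ of these points is closed.

\begin{lemme}\label{lem:cover}
We have $E_0\int_0^1f^2(X_t)\one_{\{X_t\notin\mathcal G_\delta\}}dt\le C\delta^2$.
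\end{lemme}

\begin{proof}
Each point outside $\mathcal G_\delta$ lies in an open interval $J$ with $|J|\le2$ and
$\int_Jf^2<\delta^2|J|$. A compact subset of $[j,j+1]\setminus\mathcal G_\delta$ is covered
by finitely many such intervals, all contained in $[j-2,j+3]$. In a minimal subcover, no
point is covered more than twice. Hence
$\int_{[j,j+1]\setminus\mathcal G_\delta}f^2\le10\delta^2$. By Proposition~\ref{prop:QZ},
$\int_0^1\mathsf p_t(0,y)dt\le Ce^{-y^2/4}$, and we sum over $j\in\mathbb Z$.
\end{proof}

\section{Proofs of Section~\ref{sec:margin}}

\subsection{Proof of Theorem~\ref{thm:anti}}\label{app:anti}

The description of hitting times and Green functions by two solutions of a differential
equation is classical~\cite{IM}. Resolvent bounds along a vertical line are used in a
related way for shear flows in~\cite{Wei}.

\paragraph*{Reductions.}
We may assume that $b$ and $f$ are smooth with compact support. Indeed, take such
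functions $b_j\to b$ and $f_j\to f$ almost everywhere, with $|b_j|\le B$ and $(f_j)$
locally uniformly bounded. By Girsanov's theorem and Pinsker's inequality, the laws on
$[0,t]$ converge in total variation. Also $\int_0^tf_j(X_s)(dX_s-b_j(X_s)ds)\to M_t$ in
$P_x$-probability. So the bound for $(b_j,f_j)$ with $2\eps$ gives the bound for $(b,f)$
with $\eps$.

Brownian scaling changes a horizon $t\le1$ into the horizon $1$. It replaces $b$ by
$\sqrt t\,b(\sqrt t\,\cdot)$ and $f$ by $\sqrt t\,f(\sqrt t\,\cdot)$. It preserves the
bound $B$ and the terminal value of $M$, and it sends $\delta$-good points to
$\delta\sqrt t$-good points. The reflection $(X,W)\mapsto(-X,-W)$ exchanges left and right
in everything below.

\paragraph*{The resolvent.}
Let
\[
\lambda\ge6B+4,\qquad s=\lambda^2/2+B\lambda,\qquad z=s+i\tau,\quad\tau\in\R .
\]
The constants below do not depend on $\lambda$, $\tau$ or $f$. By It\^o's formula, the
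drift of $e^{iM_t}v(X_t)$ is $e^{iM_t}\mathcal Av(X_t)$, where
\[
\mathcal Av=\tfrac12v''+(b+if)v'-\tfrac12f^2v .
\]
Let $v_\pm$ be the solution of $\mathcal Av=zv$ equal to $e^{\mp\sqrt{2z}\,x}$ near
$\pm\infty$. The functions $m_\pm=v_\pm'/v_\pm$ solve
\begin{equation}\label{eq:ric}
m'+(m+if)^2+2bm=2z .
\end{equation}
Write $m_-=p+ir$ with $p,r$ real, and set $q=r+f$. Then
\begin{equation}\label{eq:pr}
p'=q^2+2s-p(p+2b),\qquad r'=2\tau-2pq-2br .
\end{equation}
Near $-\infty$ we have $p\ge\sqrt{2s}\ge\lambda$. Moreover $p'\ge2s-p^2-2B|p|$, and the
right-hand side vanishes at $p=\lambda$. So $p\ge\lambda$ as long as $v_-\ne0$. Thus $|v_-|$
is increasing, it never vanishes, and $p\ge\lambda$ on $\R$. In particular
$p/2\le p+2b\le2p$. By reflection, $\Re m_+\le-\lambda$.

Optional stopping gives
\[
\phi(x,y):=E_x\left[e^{-zT_y+iM_{T_y}}\one_{\{T_y<\infty\}}\right]=
\begin{cases}v_-(x)/v_-(y),&x\le y,\\ v_+(x)/v_+(y),&x\ge y.\end{cases}
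\]
We set
\begin{gather*}
\Theta(x,y)=e^{\lambda|x-y|}|\phi(x,y)|\le1,\qquad
G(x,y)=\frac{2\phi(x,y)}{m_-(y)-m_+(y)},\\
D=|m_--m_+|\ge2\lambda,\qquad H=|m_-|+|m_+|+|\tau| .
\end{gather*}
For bounded measurable $g$, the function $\int G(\cdot,y)g(y)dy$ is bounded. By variation
of constants, it solves $(z-\mathcal A)v=g$. It\^o's formula then yields
\begin{equation}\label{eq:green}
\int_0^\infty e^{-zt}E_x\left[e^{iM_t}g(X_t)\right]dt=\int G(x,y)g(y)\,dy .
\end{equation}
We denote by $u(x)$ the value of \eqref{eq:green} for $g=1$.

We record two consequences of~\eqref{eq:pr}. For $y\le x$, let
$A_x(y)=\exp(-\int_y^x(p+2b))$. Then $(pA_x)'=(q^2+2s)A_x$, so
\begin{equation}\label{eq:energy}
p(y)A_x(y)\le p(x),\qquad\int_{-\infty}^xq^2A_x\le p(x).
\end{equation}
Next, let $\chi=p^2+q^2$ and $B_1=2B+2$. Since $|r'|\le B_1(|r|+|\tau|)+\chi$, Gronwall's
lemma gives, for all $x,y$,
\begin{equation}\label{eq:gron}
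|r(x)|+|\tau|\le e^{B_1|x-y|}\Big(|r(y)|+|\tau|+\Big|\int_y^x\chi\Big|\Big).
\end{equation}

The next lemma is a bound of van der Corput type. It involves no derivative of $f$.

\begin{lemme}\label{lem:osc}
For all $x$, $|u(x)|\le C\,(D(x)H(x))^{-1/2}$.
\end{lemme}

\begin{proof}
Fix $x$ and write $A=A_x$. Subtracting the two equations~\eqref{eq:ric} shows that, for
$y<x$, $\partial_yG(x,y)=(m_-+2b+2if)(y)\,G(x,y)$. Hence
$\int_{-\infty}^xG(x,y)dy=G(x,x)\,I$, where
\[
I=\int_{-\infty}^x\Psi,\qquad
\Psi(y)=\exp\Big(-\int_y^x(p+2b+2iq-ir)\Big),\qquad|\Psi|=A .
\]
Let $w=\sqrt A\le1$. Then $w'/w\ge\max(B_1,p/4)$. So
\begin{equation}\label{eq:w}
w(y)\le e^{-B_1(x-y)},\qquad\int_{-\infty}^yA\le\int_{-\infty}^yw\le w(y),
\end{equation}
and in particular $|I|\le1$. Let $\kappa=(|r(x)|+|\tau|)^{1/2}$ and
$\eta=\sqrt{p(x)}/\kappa$. Note that $1/\kappa\le\eta$. We claim that
\begin{equation}\label{eq:claim}
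|I|\le C\eta .
\end{equation}

We may assume $\eta<1$. Define $x_1<x$ by $w(x_1)=\eta$. By~\eqref{eq:w}, the part of $I$
to the left of $x_1$ has modulus at most $\eta$. From now on, integrals without limits are
over $[x_1,x]$. By~\eqref{eq:energy},
\[
\int wq^2\le\frac{p(x)}{\eta},\qquad
\int wp^2\le p(x)\int\frac pw\le4p(x)\int\frac{w'}{w^2}\le\frac{4p(x)}\eta .
\]
Therefore
\begin{equation}\label{eq:chi}
\kappa^{-2}\int w\chi\le5\eta .
\end{equation}

Let $\psi=ir/(\kappa^2+r^2)$. Direct differentiation gives
\[
\Psi=(\psi\Psi)'+\Big[\frac{\kappa^2}{\kappa^2+r^2}-\psi'-\psi\,(p+2b+2iq)\Big]\Psi .
\]
We have $|\psi|\le1/(2\kappa)$. By~\eqref{eq:pr} and $|\tau|\le\kappa^2$,
\[
|\psi'|\le\frac{|r'|}{\kappa^2+r^2}\le
\frac{2\kappa^2}{\kappa^2+r^2}+\frac{\chi}{\kappa^2}+\frac B\kappa .
\]
Also $\int(p+2b)A\le1$, and $\int|q|A\le\sqrt{p(x)}$ by~\eqref{eq:energy} and the
Cauchy--Schwarz inequality. Together with~\eqref{eq:chi}, these bounds give
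\[
|I|\le C\eta+3\int\frac{\kappa^2A}{\kappa^2+r^2}.
\]
By~\eqref{eq:gron} and~\eqref{eq:w},
$\kappa^2A(y)\le w(y)\left(|r(y)|+|\tau|+\int_y^x\chi\right)$. We use Fubini's theorem
and~\eqref{eq:w} for the last term, and obtain
\[
\int\frac{\kappa^2A}{\kappa^2+r^2}\le
\frac1{2\kappa}+\int\frac{|\tau|w}{\kappa^2+r^2}+\kappa^{-2}\int w\chi .
\]
It remains to bound the middle term. The second equation in~\eqref{eq:pr} gives
\[
2\tau\int\frac{w}{\kappa^2+r^2}=\frac1\kappa\int w\,\big(\arctan(r/\kappa)\big)'
+\int\frac{w\,(2pq+2br)}{\kappa^2+r^2}.
\]
Since $w$ increases to $1$, integration by parts bounds the modulus of the first term by
$\pi/\kappa$. The modulus of the second is at most $5\eta+B/\kappa$. This
proves~\eqref{eq:claim}.

At the point $x$ we have $p\le D$ and $H\le2|m_-|+D+|\tau|\le3D+2\kappa^2$. So
\eqref{eq:claim} and $|I|\le1$ give $|I|^2H\le CD$. By reflection, the same bound holds
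for the integral over $y>x$. The lemma follows since $|G(x,x)|=2/D(x)$.
\end{proof}

We now show that a good point forces $H$ to be large at any other point, unless there is
damping in between.

\begin{lemme}\label{lem:prop}
Let $a$ be a $\Lambda$-good point of $f$, with $\Lambda\ge1$. For all $y$, with $d=|y-a|$,
\[
\Lambda\le C\lambda\,e^{Cd}\,\Theta(a,y)^{-3/2}H(y).
\]
\end{lemme}

\begin{proof}
By reflection, assume $y\ge a$. We first show that
\begin{equation}\label{eq:ata}
\eta:=\left(p(a)+|r(a)|+|\tau|\right)/\Lambda\ge c .
\end{equation}
Suppose $\eta\le1/4$ and let $J=[a-1/\Lambda,a]$. By~\eqref{eq:energy},
$A_a'\le2pA_a\le2\eta\Lambda$, so $A_a\ge1/2$ on $J$. Using~\eqref{eq:energy} again, we get
$p\le2\eta\Lambda$ on $J$ and $\int_Jq^2\le2\eta\Lambda$. Hence
$\int_J\chi\le3\eta\Lambda$, and~\eqref{eq:gron} gives $|r|\le C\eta\Lambda$ on $J$. Since
$a$ is good and $f=q-r$,
\[
\Lambda\le\int_Jf^2\le2\int_J(q^2+r^2)\le C\eta\Lambda .
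\]
This proves~\eqref{eq:ata}.

Write $\Theta=\Theta(a,y)=\exp(-\int_a^y(p-\lambda))$. We next show that
\begin{equation}\label{eq:supp}
\sup_{[a,y]}p\le Cp(y)/\Theta .
\end{equation}
Fix $x\in[a,y]$, and let $x\le x'\le\min(y,x+1/\lambda)$. Since $p\ge\lambda$, we have
$1/A_{x'}(x)\le e^2/\Theta$. If $y\le x+1/\lambda$, we take $x'=y$ and
use~\eqref{eq:energy}. Otherwise, \eqref{eq:energy} gives
\[
p(x)\le\frac{p(x')}{A_{x'}(x)}\le2\,\frac{d}{dx'}\,\frac1{A_{x'}(x)} .
\]
Integrating over $x'\in[x,x+1/\lambda]$ gives
$p(x)\le2e^2\lambda/\Theta\le2e^2p(y)/\Theta$. This proves~\eqref{eq:supp}.

The first equation in~\eqref{eq:pr} gives $\int_a^yq^2\le p(y)+2\int_a^yp^2$. Moreover
$\int_a^yp=\lambda d+\log(1/\Theta)$. By~\eqref{eq:supp},
\[
p(a)+\int_a^y\chi\le\frac{Cp(y)}{\Theta}\Big(1+\lambda d+\log\frac1\Theta\Big)
\le C\lambda(1+d)\,\Theta^{-3/2}p(y).
\]
We conclude with~\eqref{eq:ata} and~\eqref{eq:gron}.
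\end{proof}

The two lemmas give the central estimate. If $a$ is $\Lambda$-good with $\Lambda\ge1$, then
\begin{equation}\label{eq:key}
|\phi(a,y)u(y)|\le C\Lambda^{-1/2}\,e^{-(\lambda-C_1)d}\;\Theta(a,y)^{1/4}
\sqrt{\lambda/D(y)},
\end{equation}
where $d=|y-a|$ and $C_1$ depends only on $B$. To invert the Laplace transform, we need
to integrate in~$\tau$.

\begin{lemme}\label{lem:int}
For $d=|y-a|>0$,
\[
\int_\R\Theta(a,y)^{1/4}d\tau\le C(\lambda+1/d)^2,\qquad\int_\R D(y)^{-9/4}d\tau\le C .
\]
\end{lemme}

\begin{proof}
Assume $y>a$. Let $m^0$ and $\phi^0$ be the functions $m_-$ and $\phi$ for $f=0$. The
function $g=m^0-\sqrt{2z}$ vanishes near $-\infty$ and solves
\[
g'=-(m^0+\sqrt{2z}+2b)g-2b\sqrt{2z}.
\]
Since $\Re m^0\ge2B$, we get $|g|\le2B|\sqrt{2z}|/\Re\sqrt{2z}\le3B$. Thus
$\Re m^0\ge\sqrt{|\tau|}-3B$, and $\int|\phi^0(x,x+\ell)|^2d\tau\le C\ell^{-2}$ for
$0<\ell\le1$.

With $T=T_{x+\ell}$, the function $\tau\mapsto\phi^0(x,x+\ell)$ is the Fourier transform of
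the measure $e^{-st}P_x(T\in dt)$. This measure therefore has a square integrable density.
It dominates the complex measure $e^{-st}E_x[e^{iM_T};T\in dt]$. By Plancherel's theorem,
$\int|\phi(x,x+\ell)|^2d\tau\le C\ell^{-2}$ as well.

Take $\ell=\min(d,1/\lambda)/8$ and $x_j=a+j\ell$. Since $\Theta\le1$ is multiplicative over
adjacent intervals,
\[
\Theta(a,y)\le\prod_{j=1}^8\Theta(x_{j-1},x_j)\le e\prod_{j=1}^8|\phi(x_{j-1},x_j)| .
\]
H\"older's inequality with eight equal exponents gives the first bound.

By~\eqref{eq:green} and Proposition~\ref{prop:QZ}, $\frac1{2h}\int_{y-h}^{y+h}G(y,y')dy'$ is
the Fourier transform of a function on $(0,\infty)$ bounded by $Ce^{-t}(1+t^{-1/2})$. This
bound belongs to $L^{9/5}$. By the Hausdorff--Young inequality, the transform has norm at
most $C$ in $L^{9/4}(d\tau)$. Letting $h\to0$, Fatou's lemma gives the second bound.
\end{proof}

\begin{prop}\label{prop:good}
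Let $a$ be a $\delta$-good point of $f$. For all $y\in\R$, $t\in(0,1]$ and every interval
$J$ of length $2\eps$,
\[
P_a(M_t\in J,\ T_y\le t)\le C\,t^{-1/4}\sqrt{\eps/\delta}\;P_a(T_y\le t)^{3/4}.
\]
\end{prop}

\begin{proof}
By scaling, assume $t=1$. Let $d=|y-a|$. We claim that whenever $a$ is a $\Lambda$-good
point of $f$,
\begin{align}
\left|E_a[e^{iM_1}]\right|&\le C\Lambda^{-1/2},\label{eq:F1}\\
\left|E_a[e^{iM_1}\one_{\{T_y\le1\}}]\right|&\le C\Lambda^{-1/2}P_a(T_y\le1)^{3/4}
\qquad\text{if }d\ge6B+4.\label{eq:F2}
\end{align}
Both bounds are trivial for $\Lambda\le1$, so let $\Lambda\ge1$. By Fourier inversion, a
right-continuous function $g$ of at most linear growth satisfies
$|g(1)|\le e^s\int|\mathcal Lg(s+i\tau)|d\tau$, where $\mathcal L$ is the Laplace transform.

For~\eqref{eq:F1}, take $\lambda=\max(6B+4,C_1+1)$. By the Markov property
and~\eqref{eq:green}, the Laplace transform of $t\mapsto tE_a[e^{iM_t}]$ is
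$\int G(a,y)u(y)dy$. By~\eqref{eq:key}, H\"older's inequality and Lemma~\ref{lem:int},
\begin{align*}
\int|G(a,y)u(y)|\,d\tau
&\le C\Lambda^{-1/2}e^{-d}\Big(\int\Theta(a,y)^{3/4}d\tau\Big)^{1/3}
\Big(\int D(y)^{-9/4}d\tau\Big)^{2/3}\\
&\le C\Lambda^{-1/2}e^{-d}(1+1/d)^{2/3}.
\end{align*}
This is integrable in $y$, which proves~\eqref{eq:F1}.

For~\eqref{eq:F2}, take $\lambda=d$. By the strong Markov property, the Laplace transform of
$t\mapsto E_a[e^{iM_t}\one_{\{T_y\le t\}}]$ is $\phi(a,y)u(y)$. By~\eqref{eq:key},
$D\ge2\lambda$ and Lemma~\ref{lem:int}, the left-hand side of~\eqref{eq:F2} is at most
\[
C\Lambda^{-1/2}d^2e^{s-(d-C_1)d}\le C\Lambda^{-1/2}e^{-d^2/2+Cd}.
\]
The lower bound in~\eqref{eq:hit} now gives~\eqref{eq:F2}.

For $\xi\ne0$, the point $a$ is $|\xi|\delta$-good for $\xi f$. If $d\ge6B+4$, we
apply~\eqref{eq:esseen} to the measure $P_a(M_1\in\cdot\,,\,T_y\le1)$ and use~\eqref{eq:F2}.
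Otherwise $P_a(T_y\le1)\ge c$, and we apply~\eqref{eq:esseen} to the law of $M_1$ and
use~\eqref{eq:F1}.
\end{proof}

\begin{proof}[End of the proof of Theorem~\ref{thm:anti}]
The constants may now depend on $\vartheta$. For $\rho>0$, let
\[
Q(\rho)=\sup\frac{P_x(|M_t-\theta|\le\rho|\theta|,\ T_y\le t)}{P_x(T_y\le t)^\vartheta}\le1 .
\]
The supremum is over $x,y\in\R$, $t\in(0,1]$, $\theta\ne0$, and smooth compactly supported
$b,f$ with $|b|\le B$. By translation, scaling and division of $f$ by $\theta$, it is enough
to bound the ratio for $x=0$, $t=1$ and $\theta=1$.

Let $\rho<1/2$ and $\mathcal E=\{|M_1-1|\le\rho,\ T_y\le1\}$. For a stopping time $T$, let
$\Pi_T=P_0(T_y\le1\mid\mathcal F_T)$, which has mean $\Pi=P_0(T_y\le1)$. Let $T_{\mathcal G}$
be the hitting time of $\mathcal G_\delta$, where $\delta$ is chosen below.

If $T_{\mathcal G}\le1$, the path visits the nearest good point on the left or on the right
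of $0$ by time $1$. Let $a$ be one of these points. We apply Proposition~\ref{prop:good} at
time $T_a$; if $y$ has already been visited, we apply it with $a$ in place of $y$. Since
$P_0(T_a=1)=0$,
\[
P_0(\mathcal E,\ T_a\le1)\le
C\sqrt{\rho/\delta}\;E_0\left[\one_{\{T_a<1\}}(1-T_a)^{-1/4}\,\Pi_{T_a}^\vartheta\right]
\le C\sqrt{\rho/\delta}\;\Pi^\vartheta .
\]
The last step uses H\"older's inequality and Lemma~\ref{lem:time} with exponent
$1/(4(1-\vartheta))<1$.

Let $U$ be the first time at which $M=1/2$, and let
$\mathcal B=\{U<\min(1,T_{\mathcal G})\}\in\mathcal F_U$. Then
$\mathcal E\cap\{T_{\mathcal G}>1\}\subset\mathcal B$. By Lemma~\ref{lem:cover},
\[
P_0(\mathcal B)\le4E_0\left[M^2_{U\wedge T_{\mathcal G}\wedge1}\right]\le C\delta^2 .
\]
On $\mathcal E$, the increment $M_1-M_U$ is within $\rho$ of $1/2$. The strong Markov
property at $U$ and H\"older's inequality give
\[
P_0(\mathcal E\cap\mathcal B)\le Q(2\rho)\,E_0\left[\one_{\mathcal B}\Pi_U^\vartheta\right]
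\le Q(2\rho)\,(C\delta^2)^{1-\vartheta}\,\Pi^\vartheta .
\]
Choose $\delta$ so that $(C\delta^2)^{1-\vartheta}=1/2$. We have shown that
\[
\frac{Q(\rho)}{\sqrt\rho}\le C+\frac1{\sqrt2}\,\frac{Q(2\rho)}{\sqrt{2\rho}}
\qquad\text{for }\rho<1/2 .
\]
For $\rho\ge1/2$ we have $Q(\rho)/\sqrt\rho\le\sqrt2$. Iterating gives
$Q(\rho)\le C\sqrt\rho$ for all $\rho>0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:margin}}

\begin{proof}
By~\eqref{eq:hit} applied to $S(X)$, $\P(X^\star\ge r)\le Ce^{-\vartheta r^2/2}$. Since
$\gamma\le\log(1/p_{\min})$, it remains to prove the bound with $\sqrt{\eps/\gamma}$ when
$\gamma>0$ and $\eps\le1/(2K)$.

For $k\ne l$, let $\mathcal E$ be the event that $\pi_k^*$ is a largest conditional
probability, $\pi_k^*-\pi_l^*\le\eps$ and $X^\star\ge r$. On $\mathcal E$ we have
$\pi_k^*\ge1/K$ and $0\le\log(\pi_k^*/\pi_l^*)\le2K\eps\le1$.

Let $P^k$ be the law of the path in class $k$, and let $\bar P$ be its law with the drift
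$(b_k^*+b_l^*)/2$. Under $\bar P$, with driving Brownian motion $\bar W$,
\[
F_k^*-F_l^*=M_1:=\int_0^1\frac{b_k^*-b_l^*}{\sigma^*}(X_s)\,d\bar W_s,\qquad
\frac{dP^k}{d\bar P}=e^{M_1/2-\langle M\rangle_1/8}.
\]
With $\theta=\log(p_l^*/p_k^*)$, we have $|M_1-\theta|\le2K\eps\le1$ on $\mathcal E$. Hence
\[
\P(\mathcal E)\le K\E[\pi_k^*\one_{\mathcal E}]=Kp_k^*P^k(\mathcal E)
\le2K\,\bar P\left(|M_1-\theta|\le2K\eps,\ X^\star\ge r\right).
\]
We apply Theorem~\ref{thm:anti} to $S(X)$, with $y=\pm r$ and an exponent in
$(\vartheta,3/4)$. Using~\eqref{eq:hit} and $|\theta|\ge\gamma$, we get
$\P(\mathcal E)\le C\sqrt{\eps/\gamma}\,e^{-\vartheta r^2/2}$. Summing over $k\ne l$ ends the
proof.
\end{proof}

\subsection{Proof of Corollary~\ref{coro:square}}

\begin{proof}
Let $Z=\pi^*_{g^*}-\pi^*_{g_{\bf h}}$. Then $0\le Z\le\|{\bf h}(X)-{\bf h}^*(X)\|_2$, so
$\E Z^2\le R_2({\bf h})-R_2({\bf h}^*)$. If $Z>0$, then $\gap(X)\le Z$. By
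Theorem~\ref{thm:margin}, $\E Z\le Ct^{3/2}\gamma^{-1/2}+\E Z^2/t$ for every $t>0$. We
optimize in $t$ and use~\eqref{eq:excess}.
\end{proof}

\section{Proofs of Section~\ref{sec:rates}}

\subsection{Proof of Theorem~\ref{thm:upper}}

We may assume that $N$ is large. Let $\alpha=\beta/(2\beta+1)<1/2$. Fix $\nu>1$ and
$\vartheta<3/4$ such that $3\alpha\nu/2<\vartheta$. Set
$\delta_N=(L+3c_1)\sqrt{\log N/N}$ and $\underline t=\Delta\lfloor t/\Delta\rfloor$.
By~\eqref{eq:expo} and $n\ge N$, a path satisfies
\begin{equation}\label{eq:modulus}
\sup_{t\le1}|X_t-X_{\underline t}|\le\delta_N,\qquad\sup_{t\le1}|X_t|\le N
\end{equation}
with probability at least $1-CN^{-2}$.

\begin{lemme}\label{lem:est}
With probability at least $1-C/N$, for all $x\in\R$ and $k\in[K]$,
\[
|\w b_k-b_k^*|(x)+|\w\sigma^2-\sigma^{*2}|(x)+|\log(\w p_k/p_k^*)|
\le C\left(\frac{\log N}{N}\right)^\alpha e^{\alpha\nu S(x)^2/2}.
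\]
\end{lemme}

\begin{proof}
The bound for $\w p_k$ follows from Hoeffding's inequality. We may assume that all training
paths satisfy~\eqref{eq:modulus}. Only the cells that meet $[-N,N]$ then contain design
points, and there are at most $CN^2$ of them.

\emph{Noise terms.} For a class $k$ and a cell $J$, consider
\[
Z^{(e)}=\sum_{j:Y_j=k}\int_0^1\one_J(X^j_{\underline t})
\left(X^j_t-X^j_{\underline t}\right)^e\sigma^*(X^j_t)\,dW^j_t,\qquad e\in\{0,1\}.
\]
Under~\eqref{eq:modulus}, its bracket is at most $c_1^2\delta_N^{2e}O_k(J)$. We
apply~\eqref{eq:expo} on each dyadic range of $O_k(J)\vee1\in[1,N]$. With probability at
least $1-C/N$, for all $k$, $J$ and $e$,
\begin{equation}\label{eq:noise}
|Z^{(e)}|\le4c_1\delta_N^e\sqrt{(O_k(J)\vee1)\log N}.
\end{equation}

\emph{Occupation times.} Let $J$ be a cell of length $h$ within distance $2\bar\beta$ of $x$.
Let $Z$ be the contribution of one labeled path to $O_k(J)$. We apply the lower bound of
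Proposition~\ref{prop:QZ} to $S(X)$ at the grid times in $[\nu^{-1/2},1)$. This gives
\[
\E Z\ge2h\mu(x),\qquad\text{where }\mu(x)=c\,e^{-\nu S(x)^2/2}\le1 .
\]
The upper bound, the Markov property and $\Delta\le h$ give $\E Z^2\le Ch\,\E Z$.
By~\eqref{eq:maurer}, $O_k(J)\ge N\E Z/2$ except with probability $\exp(-cN\E Z/h)$. Set
$\rho(x)=\log N/(N\mu(x))$, and let $\rho_0\in(0,1)$ be a small constant. A union bound over
the cells shows that, with probability at least $1-C/N$,
\begin{equation}\label{eq:occ}
O_k(J)\ge Nh\mu(x)\quad\text{for all such $x$, $J$, $k$ with }\rho(x)\le\rho_0 .
\end{equation}

It suffices to bound the errors by $C\rho(x)^\alpha$. If $\rho(x)>\rho_0$, this follows
from the projections. So fix $x$ with $\rho=\rho(x)\le\rho_0$.

\emph{Drift functions.} Let $h$ be admissible. The mean of a polynomial over the design
points in $J^u$ is its value at some point of $J^u$. These $\bar\beta$ points are at least $h$
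apart and within $2\bar\beta h$ of $x$. By Lagrange interpolation, a polynomial of degree
less than $\bar\beta$ is determined by its means, and its value at $x$ is at most
$C(\bar\beta)$ times the largest of them in modulus. In particular, $\w b_h$ is well defined.

By~\eqref{eq:modulus} and~\eqref{eq:noise}, $\bar b_k(J^u)$ differs from the mean of $b_k^*$
over the design points by at most $L\delta_N+4c_1\sqrt{\log N/O_k(J^u)}$. We subtract the
Taylor polynomial of $b_k^*$ at $x$ and use $O_k\le N$. If $C_0$ is large enough, we obtain
\[
|\w b_h-b_k^*(x)|\le C_2h^\beta+v_h\qquad\text{for every admissible }h.
\]
The criterion~\eqref{eq:GL} at $h$, and hence at $\w h$, is therefore at most
$2C_2h^\beta+v_h$. If $\w h\ge h$, this gives
$|\w b_{\w h}-\w b_h|\le2C_2h^\beta+2v_h$. If $\w h<h$, it gives
$v_{\w h}\le2C_2h^\beta+v_h$. In both cases,
\[
|\w b_{\w h}-b_k^*(x)|\le3(C_2h^\beta+v_h).
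\]
Choose $h\in\mathcal H$ with $h\le\rho^{1/(2\beta+1)}<2h$. By~\eqref{eq:occ} it is admissible
and $v_h\le C_0\sqrt{\rho/h}$. The error is thus at most $C\rho^\alpha$.

\emph{Diffusion coefficient.} Let $J=J_{h_0}(x)$, so that $O_1(J)\ge\sqrt N\mu(x)$. We expand
each squared increment by It\^o's formula and use~\eqref{eq:modulus} and~\eqref{eq:noise}:
\[
|\bar a_1(J)-\sigma^{*2}(x)|\le
C\Big(h_0+\delta_N+\delta_N\sqrt{\log N}\,\Big(1+\frac1{O_1(J)}\Big)\Big)
\le C\Big(\frac{\log N}{\sqrt N}+\rho\Big).
\]
This is at most $C\rho^\alpha$, because $\log N/N\le\rho\le1$ and $\alpha<1/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Fix a learning sample for which the bound of Lemma~\ref{lem:est} holds. For the new path,
write $\w F_k-F_k^*=\int_0^1U_t\,dW_t+\int_0^1V_t\,dt$. The maps $(b,a)\mapsto b/a$ and
$(b,a)\mapsto b^2/a$ are Lipschitz on $[-L,L]\times[c_0^2,c_1^2]$. So if the path
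satisfies~\eqref{eq:modulus} and $X^\star\le r+1$, then
\[
\sup_t\left(|U_t|+|V_t|\right)\le C(\log N/N)^\alpha e^{\alpha\nu(r+1)^2/2}.
\]
We apply~\eqref{eq:expo} for $r=0,\dots,N$. Outside an event of probability $C/N$, we have
$r:=\lfloor X^\star\rfloor\le N$ and
\[
\max_k\left|\log\w p_k+\w F_k-\log p_k^*-F_k^*\right|\le
t_r:=C\eps_N\log(N)\,e^{\alpha\nu(r+1)^2/2}.
\]
If in addition $\w g\ne g^*$, then
$\gap(X)\le\pi^*_{g^*}-\pi^*_{\w g}\le\log(\pi^*_{g^*}/\pi^*_{\w g})\le2t_r$.
By~\eqref{eq:excess} and Theorem~\ref{thm:margin},
\begin{align*}
\E\left[R(\w g)-R(g^*)\right]
&\le\frac CN+\sum_{r\ge0}2t_r\,\P\left(\gap(X)\le2t_r,\ X^\star\ge r\right)\\
&\le\frac CN+C\log^{3/2}(N)\,\eps_N\min\left(1,\sqrt{\eps_N/\gamma}\right)
\sum_{r\ge0}e^{3\alpha\nu(r+1)^2/4-\vartheta r^2/2}.
\end{align*}
The series converges since $3\alpha\nu/2<\vartheta$. The term $C/N$ is absorbed since
$\gamma\le\log(1/p_{\min})$.
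\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\begin{proof}
We perturb Example~\eqref{eq:benes} by a hypercube of drifts, as in Assouad's method, and
bound the Bayes risk from below.

\emph{The models.} Number the classes so that $\log(p_1^*/p_2^*)=\gamma$. Choose
$\kappa_0\in(0,L]$ such that $\kappa\tanh(\kappa\,\cdot)\in\Sigma(\beta,L)$ for
$0\le\kappa\le\kappa_0$. Then choose $x_0\ge3$ such that $\cosh(\kappa_0x_0)$ and
$e^{\kappa_0(x_0-1)}$ are both at least $1/p_{\min}$. There is $\kappa\in[0,\kappa_0]$ with
$\log\cosh(\kappa x_0)+\kappa^2/2=\gamma$, and it satisfies $\kappa^2\le2\gamma$. Define
$b_1^*$ by~\eqref{eq:benes}, and let $b_k^*=-\kappa_0$ for $k\ge3$. By~\eqref{eq:cosh},
\begin{equation}\label{eq:others}
\max_{k\ne2}p_k^*e^{F_k^*}=p_2^*\cosh(\kappa(X_1-x_0))\qquad\text{if }X_1\ge x_0-1 .
\end{equation}

Fix a smooth function $\varphi$ with support in $(0,1)$ and $\int\varphi^2=1$. Let
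$D_N=\lceil N^{1/(2\beta+1)}\rceil$, $\varphi_j(x)=\varphi(D_Nx-j+1)$ for $j\in[D_N]$, and
$\eta=\eta_0D_N^{-\beta}$. Set
\[
b_2^*=\eta\sum_j\omega_j\varphi_j,
\]
where the $\omega_j$ are independent uniform signs. This function belongs to
$\Sigma(\beta,L)$ if $\eta_0\le1$ is small enough. The supports of the $\varphi_j$ are
disjoint, so
\begin{equation}\label{eq:F2star}
F_2^*=\eta\sum_j\omega_j\int_0^1\varphi_j(X_t)dX_t
-\frac{\eta^2}2\int_0^1\sum_j\varphi_j^2(X_t)dt .
\end{equation}
The last term does not depend on $\omega$, and its modulus is at most $C\eta^2$.

\emph{The posterior distribution.} By~\eqref{eq:F2star}, the signs remain independent given
the learning sample. Their conditional means are
\[
\bar\omega_j=\tanh\Big(\eta\sum_{i:Y_i=2}\int_0^1\varphi_j(X^i_t)dX^i_t\Big).
\]
By Proposition~\ref{prop:QZ}, $\E\int_0^1\varphi_j^2(X^i_t)dt\le C/D_N$. Since
$\eta^2N/D_N\le\eta_0^2$,
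\begin{equation}\label{eq:post}
\E\bar\omega_j^2\le\E|\bar\omega_j|\le
C\left(\eta\sqrt{N/D_N}+\eta^2N/D_N\right)\le C\eta_0 .
\end{equation}
By~\eqref{eq:excess} and Girsanov's theorem, the excess risk averaged over $\omega$ equals
\begin{equation}\label{eq:bayesrisk}
\E\Big[\max_kp_k^*e^{F_k^*}-p^*_{\widetilde g}\,e^{F^*_{\widetilde g}}\Big],
\end{equation}
where the new path $X$ is now a Brownian motion independent of $\omega$ and of the sample.

\emph{First half of the new path.} Let $\zeta_j=\int_0^{1/2}\varphi_j(X_t)dX_t$. These are
values of orthogonal martingales. Their brackets are
$\langle\zeta_j\rangle=\int\varphi_j^2(x)\ell^xdx$, where $\ell^x$ is the local time at time
$1/2$. By orthogonality and the Burkholder--Davis--Gundy inequality,
\[
\E\Big(\sum_j\left(\zeta_j^2-\langle\zeta_j\rangle\right)\Big)^2
\le C\sum_j\E\langle\zeta_j\rangle^2\le C/D_N .
\]
As $\ell^x$ is continuous in $x$, $\sum_j\zeta_j^2$ converges in probability to
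$\int_0^1\ell^xdx$, which is almost surely positive. Let $3c_2=\P(X_{1/2}\in[2,3])$. There is
a constant $c_3>0$, independent of $\eta_0$, such that
$\P(\sum_j\zeta_j^2<2c_3^2)\le c_2$ for large $N$.

A centered variable $V$ with variance $v^2>0$ and $\E V^4\le11v^4$ satisfies
$\E V_+=\E V_-\ge v/(2\sqrt{11})$, by H\"older's inequality. By the Paley--Zygmund
inequality, each of the events $\{V\ge c_4v\}$ and $\{V\le-c_4v\}$ then has probability at
least $c_4$, for an absolute constant $c_4>0$. Set $c_5=c_3c_4/4$.

By orthogonality and~\eqref{eq:post},
$\E(\sum_j\bar\omega_j\zeta_j)^2=\E\sum_j\bar\omega_j^2\zeta_j^2\le C\eta_0$. We fix $\eta_0$
so small that, by Markov's inequality, the event
\[
\mathcal E_0=\Big\{X_{1/2}\in[2,3],\ \ \sum_j\zeta_j^2\ge2c_3^2,\ \
\sum_j\bar\omega_j^2\zeta_j^2\le c_3^2,\ \ \Big|\sum_j\bar\omega_j\zeta_j\Big|\le c_5\Big\}
\]
has probability at least $c_2$.

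\emph{Second half of the new path.} Let $\varrho=\min(1,\sqrt{c_5\eta/\gamma})$ and
\[
\mathcal E=\mathcal E_0\cap\Big\{\inf_{1/2\le t\le1}X_t>1,\ \ |X_1-x_0|\le\varrho\Big\}.
\]
The transition density at time $1/2$ of Brownian motion killed at $1$ is bounded below on
$[2,3]\times[x_0-1,x_0+1]$. Hence $\P(\mathcal E)\ge c\varrho$. On $\mathcal E$, the
stochastic integrals in~\eqref{eq:F2star} equal $\zeta_j$, and
\begin{equation}\label{eq:window}
1\le\cosh(\kappa(X_1-x_0))\le e^{\kappa^2\varrho^2/2}\le e^{c_5\eta}.
\end{equation}

\emph{Conclusion.} Condition on the learning sample and the new path, and suppose that
$\mathcal E$ holds. The variable $V=\sum_j(\omega_j-\bar\omega_j)\zeta_j$ is centered, with
variance $v^2\ge\frac12\sum_j\zeta_j^2\ge c_3^2$. Its fourth moment is at most
$3v^4+4v^2\max_j\zeta_j^2\le11v^4$. So $V\ge4c_5$ and $V\le-4c_5$ each have conditional
probability at least $c_4$. For large $N$, by~\eqref{eq:F2star}, the same holds for the
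events $F_2^*\ge2c_5\eta$ and $F_2^*\le-2c_5\eta$.

We now use~\eqref{eq:others} and~\eqref{eq:window}. On the first event, any prediction other
than $2$ makes the integrand of~\eqref{eq:bayesrisk} at least
$p_2^*(e^{2c_5\eta}-e^{c_5\eta})$. On the second event, the prediction $2$ makes it at least
$p_2^*(1-e^{-2c_5\eta})$. Whatever the prediction, the conditional expectation of the
integrand is thus at least $c\eta$. The integrand is nonnegative, so~\eqref{eq:bayesrisk} is
at least
\[
c\,\eta\varrho\ge c\,\eps_N\min\left(1,\sqrt{\eps_N/\gamma}\right).\qedhere
\]
\end{proof}

\end{document}
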